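# Repeated Robust Consolidation of N Mini-Batches Costs a Factor √(log log N) in High Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributed robust regression consolidates $m$ mini-batch estimates, a majority of them accurate, at the cost of a constant factor in error. We ask what happens to this constant when the results are consolidated again, up a tree with $N$ leaves whose machines may be faulty. Iterating the original rule loses a power of $N$. We show that in dimension at least $N\log^4N$, with messages about as long as one estimate, the optimal factor is $\Theta(\sqrt{\log\log N})$. We also determine the optimal order for every larger message length. Our protocol needs only private coins, and our lower bound covers all randomized protocols. Without randomness, or in low dimension, this rate is impossible.

## I. Introduction

When a corrupted dataset is too large for one machine, one can fit each mini-batch separately and combine the fits. The DRLR algorithm of Zhang, Zhao, Boedihardjo and Lu [1] chooses a pivot among $m$ estimates, keeps the majority nearest to it, and returns their geometric median. If a majority of the estimates are within $\epsilon$ of the true coefficients $\beta_*\in\mathbb R^p$, its stated error is at most $5\epsilon$.

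The output is another estimate, so it can be consolidated in turn. If there are $N$ batches and each machine can hear from only $m$ others, this gives a tree of height $h=\log_mN$. Does a constant error bound survive the repetition? There are three obstacles.

1) **Errors compound.** Take odd $m\ge5$ and $\beta_*=0$ on a line. Put $(m-1)/2$ good estimates at $-r$, one at $r$, and the rest just below $3r$. DRLR returns the last location. By symmetry this can be repeated at every level, giving an error factor arbitrarily close to $3^h$.

2) **Coordinate-wise medians pay for dimension.** They compose safely, but guarantee only a factor $\sqrt p$ at arbitrary depth. A shared random rotation spreads the error of each accurate estimate over the coordinates and lowers this to $O(\sqrt{\log N})$. We know of no better bound from existing methods.

3) **Discarded estimates are lost.** Forwarding every batch estimate gives constant error. A machine with a short message must discard most of them before it knows which will matter.

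Our contributions are as follows. Messages have $Lp$ bits.

- **A protocol with factor $O(\sqrt{\log\log N})$.** Sketched Random Consolidation (SRC) finds a pivot from short sketches and forwards a clipped, randomly chosen estimate near it.
- **A matching lower bound.** For $p\ge Nh^4$, and messages long enough to encode an estimate, the optimal factor is
$$\Theta\Big(\sqrt{\log\big(2+\log N/\log L\big)}\Big).$$
- **The roles of randomness and dimension.** With messages of about one estimate, deterministic protocols lose $2^{\Omega(\sqrt{\log N})}$. In dimension $\Theta(\log^2 N)$, even randomized protocols lose $(\log N)^{\Omega(1)}$.

Section II reviews earlier work and Section III states the problem. Sections IV and V present and analyze SRC. Section VI proves the lower bounds, and Section VII concludes.

## II. Related Work

**Robust consolidation:** The pivot rule goes back to Nemirovski and Yudin [2]; see also Hsu and Sabato [3]. Minsker [4] analyzed the geometric median, and Feng et al. [5] applied it to online mini-batch learning. Cambus et al. [6] measure an aggregate against the minimum enclosing ball of the honest inputs, essentially our error measure, and obtain the factor $\sqrt p$ for coordinate-wise rules. These guarantees do not determine the cost of repetition.

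**Repeated aggregation:** The recursive median is the remedian of Rousseeuw and Bassett [7]. Narayanan [8] controls the error of recursive clustering by rereading the original points. Milentijević and Schmid [9] control it over rounds of approximate agreement, in which the honest values contract. Neither mechanism is available when messages travel once up a tree.

**Borrowed tools:** We use sketched least squares [10], limited-independence embeddings [11], and clipping around a center as in [12]. Lemma 5 is the Baker–Pixley construction for majority operations [13]. Hiding one input among many independent ones is a standard argument in information complexity [14].

## III. Problem Formulation

Fix an odd $m\ge3$ and put $\tilde m=(m+1)/2$. The constants $c,C$, and those in asymptotic notation, depend only on $m$. Logarithms are base 2.

The machines form a complete $m$-ary tree of height $h\ge2$ with $N=m^h$ leaves. Leaf $i$ holds a batch estimate $\beta^{(i)}\in\mathbb R^p$. As in the consolidation analysis of [1], only the accuracy of these estimates is used.

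**Definition 1 (Certificate).** A *majority subtree* contains the root and exactly $\tilde m$ children of each of its non-leaf machines. It is a *certificate* for $\beta_*$ if all its leaves satisfy $\|\beta^{(i)}-\beta_*\|<\epsilon$.

This is the majority hypothesis of [1], imposed at every level. An instance is *legal* if it has a certificate $T$ and $\|\beta_*\|\le R\epsilon$. The machines know $\epsilon$ and $R$, but not $T$. The norm bound makes a finite encoding possible, and we assume $h\le R\le N$ throughout.

**Definition 2 (Error Factor).** In a *protocol*, each non-root machine sends its parent one message of $s=Lp$ bits, where $L\ge2$, and the root outputs $\hat\beta$. The protocol has *error factor* $\kappa$ if, on every legal instance,
$$\Pr\big[\|\hat\beta-\beta_*\|\le\kappa\epsilon\big]\ge2/3.$$

Machines in $T$ follow the protocol. The others may collude, know all the data, and send anything. They do not see the private coins of $T$ or the messages sent within it.

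Our lower bounds hold even if all machines follow the protocol, share random bits, and run different measurable rules.

## IV. Methodology

Rescale so that $\epsilon=1$. Choose an integer $1\le g\le h$ and use the following parameters. The case $g=1$ gives the shortest messages.

| Symbol | Value | Role |
|---|---|---|
| $B$ | $m^g$ | estimates consolidated at once |
| $H$ | $\lceil h/g\rceil$ | number of rounds |
| $K$ | $36^2$ | squared-error margin |
| $D$ | $2+\sqrt{3+KH}$ | crude distance bound |

If $g$ does not divide $h$, each leaf simulates fewer than $g$ extra levels holding copies of its estimate. There are then at most $BN$ leaves. A machine at height $tg$ is *active in round $t$*. Its *sources* are its $B$ descendants at height $(t-1)g$. The machines in between only relay.

### A. Encoding and Sketching

Let $\eta=1/(5R^2)$. The map $\operatorname{round}(y)$ projects $y$ onto the ball of radius $R$ about the origin, then rounds each coordinate toward zero to a multiple of $\eta/\sqrt p$. Since $4R\eta+\eta^2\le1/R$,
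$$\|\operatorname{round}(y)-\beta_*\|^2\le\|y-\beta_*\|^2+1/R.\tag{1}$$
By a volume count, a rounded vector needs $O(p\log R)$ bits.

We use the following result of [11]. For $\theta,\delta\in(0,1/2)$, there is $n=O(\theta^{-2}\log(1/\delta))$ such that an $n\times p$ matrix $S$ with $O(\log(1/\delta))$-wise independent uniform entries $\pm1/\sqrt n$ satisfies, for each fixed $x$,
$$\Pr\Big[\big|\|Sx\|^2-\|x\|^2\big|>\theta\|x\|^2\Big]\le\delta.\tag{2}$$
Its seed has $O(\log(1/\delta)\log(np))$ bits. We take
$$\theta=\frac1{2D(B+1)},\qquad \delta=\frac1{400(B+1)^2BNH}.$$

Leaf $i$ computes $x_i=\operatorname{round}(\beta^{(i)})$ and privately draws independent matrices $S_{i,1},\dots,S_{i,H}$. It sends $x_i$, the seeds, and the sketches $S_{i,t}x_i$. All seeds and sketches are relayed to the root. Malformed fields are replaced by default values.

### B. Sketched Random Consolidation

Given numbers at the leaves below a machine, $\operatorname{rmed}$ denotes their recursive median along the $m$-ary tree. By induction, it lies between the smallest and largest leaf values of any majority subtree.

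**Algorithm 1 (SRC at a machine $v$ active in round $t$).**

1. Let $W$ be the span of the vectors $x_w$ received from the sources $w$.
2. For each leaf $i$ below $v$, find $y_i\in W$ minimizing $\|S_{i,t}y_i-S_{i,t}x_i\|$.
3. Let the *pivot* $z$ be a point $y_j$ minimizing $\operatorname{rmed}_i\|y_j-y_i\|$.
4. Form the *dominating set* $\Psi=\{w:\|x_w-z\|\le27\}$.
5. If $\Psi$ is empty, put $y=z$. Otherwise choose $w\in\Psi$ uniformly, and let $y$ be the projection of $x_w$ onto the closed ball of radius 9 about $z$.
6. Send $x_v=\operatorname{round}(y)$, or output it if $v$ is the root.

Ties are broken by a fixed rule.

The analysis rests on one property of this step. An estimate much better than its competitors suffers no loss, even though the machine does not know $\beta_*$. Rare good estimates therefore become more common on the way up.

## V. Theoretical Recovery Analysis

Fix a legal instance and its certificate $T$. Machines outside $T$ receive nothing from $T$, so we may condition on their messages and regard them as constants.

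For a vector $x_v$ of round $t$, genuine or not, define
$$f_v=\|x_v-\beta_*\|^2-t/R.$$
Leaves belong to round 0, and those in $T$ have $f_v\le2$. At an active machine, let $\pi$ denote orthogonal projection onto $W$.

**Lemma 1.** *Let $v\in T$ be active, and suppose $\|z-\pi\beta_*\|\le9$. For each source $w$:*

- *(A) $f_v\le f_w+K$.*
- *(B) $f_v\le f_w$ with probability at least $1/B$ over Step 5.*
- *(C) If $f_{w'}>f_w+K$ for every other source $w'$, then $f_v\le f_w$.*

*Proof.* By (1), it suffices to compare the squared errors of $y$ and $x_w$. Both lie in $W$, and for $x\in W$,
$$\|x-\beta_*\|^2=\|x-\pi\beta_*\|^2+\|\pi\beta_*-\beta_*\|^2.$$
So we may measure distances from $\pi\beta_*$ instead.

The clipping ball contains both $y$ and $\pi\beta_*$. Hence $\|y-\pi\beta_*\|\le18$, which gives (A).

If $w\notin\Psi$, then $\|x_w-\pi\beta_*\|>18$, so $f_v\le f_w$ always. If $w\in\Psi$, it is chosen with probability at least $1/B$. Projection onto a convex set containing $\pi\beta_*$ cannot increase the distance to $\pi\beta_*$. This gives (B).

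Every $w'\in\Psi$ has $\|x_{w'}-\pi\beta_*\|\le36$, and so $f_{w'}\le f_w+K$. The hypothesis of (C) thus forces $\Psi\subseteq\{w\}$. Either $w\notin\Psi$ or $w$ is certain to be chosen, and in both cases $f_v\le f_w$. ∎

For the analysis only, define the *ideal run*: each active machine in $T$ replaces $z$ by $\pi\beta_*$ whenever $\|z-\pi\beta_*\|>9$. Lemma 1 applies throughout this run.

**Lemma 2.** *The actual and ideal runs coincide with probability at least $0.995$.*

*Proof.* Work in the ideal run. Fix $v\in T$ active in round $t$, and a leaf $i\in T$ below it. By (A), each source in $T$ has squared error at most $3+KH$. Hence $\|x_i-\pi x_i\|\le D$.

The space $U=W+\operatorname{span}(x_i)$ has dimension at most $B+1$. It is independent of $S_{i,t}$, which no earlier round uses. Apply (2) to the pairwise sums and differences of an orthonormal basis of $U$. Except with probability $2(B+1)^2\delta$, every entry of the Gram matrix of this basis changes by at most $\theta$. Writing $S=S_{i,t}$, we then have
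$$|\langle Sx,Sx'\rangle-\langle x,x'\rangle|\le\frac{\|x\|\|x'\|}{2D}\qquad(x,x'\in U).\tag{3}$$
Put $e=y_i-\pi x_i\in W$. Then
$$\tfrac12\|e\|^2\overset{(a)}{\le}\|Se\|^2\overset{(b)}{=}\langle Se,S(x_i-\pi x_i)\rangle\overset{(c)}{\le}\tfrac12\|e\|.$$
Step (a) uses (3), and (b) is the normal equation of Step 2. Step (c) uses (3) and $e\perp x_i-\pi x_i$. Thus $\|e\|\le1$ and $\|y_i-\pi\beta_*\|\le3$.

By a union bound, this holds for all of the at most $BNH$ pairs $(i,t)$ with probability at least $0.995$. On that event, every leaf of $T$ below $v$ scores at most 6 in Step 3, and so does the pivot. The pivot is therefore within 6 of some $y_i$ with $i\in T$, hence within 9 of $\pi\beta_*$. No replacement occurs. ∎

**Lemma 3.** *In the ideal run, $f_{\rm root}\le C\log(2H)$ with probability at least $1-e^{-8}$.*

*Proof.* For $j\ge0$ and each leaf or active machine $v\in T$, set
$$t_j=2+2Kj,\qquad q_j(v)=\Pr[f_v\le t_j],\qquad u_j(v)=-\log q_j(v).$$
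Let $U_j=\max_vu_j(v)$. For active $v$, let $\bar u_j(v)$ be the average of $u_j$ over its sources in $T$. There are at least $2^g$ of these. Put $a=g\log(3/2)$ and $b=g\log m$.

Property (B) gives
$$u_j(v)\le\bar u_j(v)+b.\tag{4}$$
In particular, $U_0\le Hb$.

For each source $w\in T$, consider the event that $f_w\le t_j$ while all other sources have values above $t_j+K$. These events are disjoint, and by (C) each implies $f_v\le t_j$.

The values at different sources are independent, since they depend on disjoint sets of private coins. Also, if some other source has value at most $t_j+K$, then (A) gives $f_v\le t_{j+1}$. Consequently,
$$q_j(v)\ge\big(1-q_{j+1}(v)\big)\sum_{\text{sources }w\in T}q_j(w).$$
By the arithmetic–geometric mean inequality and $\frac34 2^g\ge(3/2)^g$,
$$u_{j+1}(v)\ge2\quad\Longrightarrow\quad u_j(v)\le\bar u_j(v)-a.\tag{5}$$

Now fix $j$ and let $\Phi(v)=b\,u_j(v)+a\,u_{j+1}(v)$, which vanishes at the leaves. If $u_{j+1}(v)\ge2$, then (4) and (5) bound $\Phi(v)$ by its average over the sources in $T$. Otherwise $\Phi(v)\le bU_j+2a$ directly. By induction on height, $\Phi\le bU_j+2a$ everywhere. Since $u_j\ge u_{j+1}$, this yields
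$$U_{j+1}-2\le\frac b{a+b}\,(U_j-2).$$
The ratio $b/(a+b)<1$ depends only on $m$. So $U_J\le g+2$ for some $J=O(\log(2H))$.

If $H<6$, the lemma follows from (A). Otherwise there are at least $2^{6g}$ machines of $T$ six rounds below the root. Independently, each has value at most $t_J$ with probability at least $2^{-g-2}$. Except with probability $\exp(-2^{5g-2})\le e^{-8}$, one of them does. Then (A) gives $f_{\rm root}\le t_J+6K$. ∎

**Theorem 4 (SRC Recovery Property).** *If $p\ge Nh^4$ and $L\ge C\log R$, then for a suitable $g$, SRC uses messages of at most $Lp$ bits and, with probability at least $0.99$,*
$$\|\hat\beta-\beta_*\|\le C\epsilon\sqrt{\log(2+h/\log L)}.$$

*Proof.* Lemmas 2 and 3 give squared error $O(\log(2H))$ with the stated probability.

A message holds at most $B$ rounded vectors and $BNH$ sketches. Each sketch has $O(B^2h^2)$ entries of $O(\log p)$ bits, and its seed fits in the same bound. Since $p\ge Nh^4$ implies $Nh^3\log p=O(p)$, the message length is at most $C_1B^3p\log R$ for a constant $C_1$.

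Choose the largest $g\le h$ with $C_1m^{3g}\log R\le L$. If $g=h$, then $H=1$. Otherwise, maximality and $R\le N$ give $\log L=O(g+\log h)$.

- If $g\ge\log h$, then $H=O(h/\log L)$.
- If $g<\log h$, then $\log L=O(\log h)$, so $\log(2+h/\log L)=\Omega(\log h)$.

In every case, $\log(2H)=O(\log(2+h/\log L))$. ∎

## VI. Lower Bounds

In this section all machines follow the protocol. The root's "message" means the $ms$ bits it receives.

Every protocol has $\kappa\ge3/4$, because the all-zero input is legal for two opposite vectors of norm $3\epsilon/4$. We also use two standard facts about $\zeta\sim\mathcal N(0,\sigma^2I_p)$:
$$\Pr[\|\zeta\|\ge2\sigma\sqrt p]\le e^{-p/2},\qquad \sup_x\Pr[\|\zeta-x\|\le\Delta]\le\Big(\frac{e\Delta^2}{p\sigma^2}\Big)^{p/2}.\tag{6}$$

**Lemma 5.** *Let $k\ge2$ and $d(k)=\lceil\log_{3/2}k\rceil$. The leaves of an $m$-ary tree of height $d(k)$ can be labeled by pairs from $[k]$ so that, for every $a\in[k]$, some majority subtree has $a$ in all its leaf labels.*

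*Proof.* Label the root by $[k]$. A label of size two passes unchanged to all children. For a larger label, split both the label and the children into three nearly equal parts. The $i$th group of children receives the label minus its $i$th part.

Each element is omitted from at most $\lceil m/3\rceil\le m-\tilde m$ children. Label sizes never fall below two, and their excess over two is multiplied by at most $2/3$ at each level. ∎

### A. Optimality of SRC

**Theorem 6.** *If $p\ge2\ln(40N)$, every protocol has $\kappa\ge c\sqrt{\log(2+h/\log L)}$.*

*Proof.* We construct an input on which the estimates drift away from $\beta_*$ by a random walk of $J$ steps, and short messages cannot reveal the drift.

*Stages.* Stage $j$ consists of the $n_j=m^{D_j}$ machines at depth $D_j$, where
$$D_0=0,\quad k_0=2,\quad D_{j+1}=D_j+d(k_j),\quad k_j=2^{j+1}\lceil L\rceil n_j\ \ (j\ge1).$$
Then $D_{j+1}\le C(D_j+\log L)$. The largest $J$ with $D_J\le h$ is therefore at least $\max\{1,c\log(2+h/\log L)\}$.

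*Input.* A *cloud* of size $k$ consists of a center $\mu\sim\mathcal N(0,JI)$ and points $\mu+\zeta_1,\dots,\mu+\zeta_k$, with independent standard Gaussian offsets. Put $\rho=J/(J+\frac12)$. Given two of the points, with midpoint $x$, the center has law $\mathcal N(\rho x,\frac\rho2I)$.

Give the root a cloud of size two with center $\mu_0$, and let $\beta_*$ be its first point. Draw independent vectors $\xi_1,\dots,\xi_J\sim\mathcal N(0,\frac\rho2I)$, one for each entire stage.

Suppose $v$ in stage $j<J$ has a cloud of size $k_j$. Label its descendants in stage $j+1$ by Lemma 5. A descendant $w$ with label $\{a,b\}$ inherits the corresponding pair of points, denoted $P_w$, and receives the center
$$\mu_w=\rho\Big(\mu_v+\frac{\zeta_a+\zeta_b}2\Big)+\xi_{j+1}.$$
Its cloud has $k_{j+1}/2$ slots of two points each. A uniformly random slot holds $P_w$, and all other points are fresh draws from $\mathcal N(\mu_w,I)$. Finally, all leaves below a stage-$J$ machine $w$ hold $\mu_w$.

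By induction, each stage-$j$ machine has a cloud with exactly the law defined above. That cloud is independent of its inherited slot and of $\Xi_j=(\xi_{j+1},\dots,\xi_J)$.

Set $\epsilon=2\sqrt p$. By (6), the following all hold with probability at least $1-(2N+2)e^{-p/2}\ge0.9$:

- Each point inherited at stage $J$ is at distance less than $\epsilon$ from its new center.
- $\|\beta_*-\mu_0\|<\epsilon$.
- $\|\beta_*\|\le\epsilon\sqrt{J+1}\le R\epsilon$.

Following $\beta_*$ through Lemma 5 then gives a certificate. By averaging, we can fix all the protocol's random bits so that
$$\Pr\big[\|\hat\beta-\mu_0\|\le(\kappa+1)\epsilon\big]\ge1/2.\tag{7}$$

*Information.* For $v$ in stage $j$, let $M_v$ be its message and define
$$Z_v=(\mu_v,\Xi_j),\qquad Y_v=\rho^{J-j}\mu_v+\sum_{i>j}\rho^{J-i}\xi_i,\qquad\lambda_v=I(M_v;Z_v\mid Y_v).$$
Here $Y_v$ is the center after the drift, and $\lambda_v$ measures what the message reveals beyond it. At stage $J$, $\lambda_v=0$.

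For $j<J$, let $\zeta$ list the offsets of $v$, and let $w$ range over its descendants in stage $j+1$. Substitution gives
$$Y_w=Y_v+\rho^{J-j}(\zeta_a+\zeta_b)/2.\tag{8}$$
With $\mathsf H$ denoting entropy,
$$\begin{aligned}\lambda_v&\overset{(a)}{\le}I\big((M_w)_w;Z_v\mid Y_v,\zeta\big)\\&\overset{(b)}{\le}\sum_w\big[\mathsf H(M_w\mid Y_w)-\mathsf H(M_w\mid Z_w,P_w)\big]\\&=\sum_w\big[\lambda_w+I(M_w;P_w\mid Z_w)\big]\\&\overset{(c)}{\le}\sum_w\big[\lambda_w+2s/k_{j+1}\big].\end{aligned}$$

Inequality (a) holds because $M_v$ is a function of $(M_w)_w$ and $\zeta$ is independent of $Z_v$.

In (b), the positive terms come from subadditivity of entropy and (8). For the negative terms, the $M_w$ are independent given $(Z_v,\zeta)$, and the conditional law of each depends only on $(Z_w,P_w)$.

For (c), the contents of the $k_{j+1}/2$ slots are independent given $Z_w$. Their conditional mutual informations with $M_w$ therefore sum to at most $s$. The inherited slot is uniform and independent of the cloud, $Z_w$ and $M_w$ jointly. So $I(M_w;P_w\mid Z_w)$ is at most the average of these terms.

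Summing over the stages gives $\lambda_{\rm root}\le\sum_{j\ge1}2sn_j/k_j\le p$.

*Error.* The vector $Y_{\rm root}$ is a Gaussian observation of $\mu_0$. Per coordinate, its signal variance is $J\rho^{2J}$ and its noise variance is at least $J\rho^{2J-1}/2$. Hence
$$I(\hat\beta;\mu_0)\le I(Y_{\rm root};\mu_0)+\lambda_{\rm root}\le\tfrac p2\log3+p\le2p.$$
If $\hat\beta$ and $\mu_0$ were independent, (6) would bound the probability in (7) by $\gamma=(4e(\kappa+1)^2/J)^{p/2}$. Data processing for relative entropy now gives $\frac12\log(1/\gamma)-1\le2p$. Thus $\kappa+1\ge c\sqrt J$, and $\kappa\ge3/4$ completes the proof. ∎

Theorems 4 and 6 together answer our question.

**Corollary 7 (Cost of Repeated Consolidation).** *For $p\ge Nh^4$ and $L\ge C\log R$, the optimal error factor is*
$$\Theta\Big(\sqrt{\log(2+\log N/\log L)}\Big).$$
*It is $\Theta(\sqrt{\log\log N})$ when $L=\Theta(\log R)$. It stays bounded if and only if $L=N^{\Omega(1)}$.*

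### B. Randomness Is Necessary

**Theorem 8.** *If $R=N$, $p\ge N$ and $L\le2^{\sqrt h}$, every deterministic protocol has $\kappa\ge c\,2^{c\sqrt h}$.*

*Proof.* Take $\epsilon=1$. We may assume $h$ is large. Let $A_v^r(M)$ be the set of $\beta$ for which some input below $v$ produces the message $M$ and has a certificate for $\beta$, rooted at $v$, with accuracy $r$. This set is open, and its $\eta$-neighborhood lies in $A_v^{r+\eta}(M)$ for every $\eta>0$.

We use Gaussian isoperimetry [15]: if a set has $\mathcal N(\mu,\sigma^2I)$-mass at least $e^{-\alpha^2/2}$, its $(\alpha+t)\sigma$-neighborhood has mass at least $1-e^{-t^2/2}$.

Put $k=\lceil4^{\sqrt h}\rceil$, $d=d(k)$ and $\delta=1/(4m^d)$. Define $\alpha,t>0$ by
$$e^{-\alpha^2/2}=2^{-(ms+1)/k},\qquad e^{-t^2/2}=\delta.$$
Then $\alpha+t=O(\sqrt p\,2^{-\sqrt h/2})$. Set
$$\sigma_j=\frac{2^{j/2}}{4\sqrt p},\qquad r_0=\frac12,\qquad r_j=r_{j-1}+(\alpha+t)\sigma_j.$$
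For $J=\lfloor c\sqrt h\rfloor$ with $c$ small, we have $Jd\le h$ and $r_J\le1$.

We claim that for every $j\le J$, every $v$ at height $h-(J-j)d$ and every $\mu$, some set $A_v^{r_j}(M)$ has $\mathcal N(\mu,\sigma_j^2I)$-mass at least $1-\delta$. For $j=0$, give every leaf the value $\mu$ and use (6).

For the inductive step, draw $\beta_1,\dots,\beta_k$ independently from $\mathcal N(\mu,\sigma_j^2I)$. Given the midpoint $\mu_{ab}=(\beta_a+\beta_b)/2$, each endpoint has law $\mathcal N(\mu_{ab},\sigma_{j-1}^2I)$. Label the descendants $d$ levels below $v$ by Lemma 5. To one labeled $\{a,b\}$, assign the message that the claim supplies for $\mu_{ab}$.

With probability at least $1-2m^d\delta=1/2$, every assigned set contains both its endpoints. In that case all $k$ points lie in $A_v^{r_{j-1}}(M)$ for the resulting message $M$. Indeed, different points may need different witnessing inputs, but those inputs produce the same messages.

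There are at most $2^{ms}$ messages, so one of these sets has mass at least $2^{-(ms+1)/k}$. Isoperimetry proves the claim.

Apply it at the root with $\mu=0$. By (6), the part of $A^1_{\rm root}(M)$ with norm at most $R$ has mass at least $1/2$. All of it lies within $\kappa$ of the output. By (6) again, $\kappa\ge c\sigma_J\sqrt p=\Omega(2^{J/2})$. ∎

### C. Low Dimension Is Harder

**Theorem 9.** *If $p\ge2\ln(40N)$, every protocol has $\kappa\ge c\,(h/\log s)^c$.*

*Proof.* Take $\epsilon=1$. Define the stages as in Theorem 6, but with $k_j=\lceil ms\rceil(20\cdot2^jn_j)^2$ for all $j\ge0$. Then $J\ge c\log(h/\log s)-1$ and $2^J\le h$. Put $\sigma_j=2^{(J-j)/2}/(2\sqrt p)$.

Define two laws for the input below a stage-$j$ machine. At stage $J$, both give every leaf the value $\mu$. For $j<J$:

- $\mathcal Q_j(\mu)$ draws $k_j$ independent points from $\mathcal N(\mu,\sigma_j^2I)$. Each descendant labeled $\{a,b\}$ independently receives $\mathcal Q_{j+1}(\mu_{ab})$, where $\mu_{ab}$ is the midpoint of its two points.
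- $\mathcal P_j(\mu,\beta)$ first replaces a uniformly chosen point by $\beta$. Descendants whose label contains that position receive $\mathcal P_{j+1}(\mu_{ab},\beta)$ instead.

If $\beta\sim\mathcal N(\mu,\sigma_j^2I)$, its law given such a midpoint is $\mathcal N(\mu_{ab},\sigma_{j+1}^2I)$.

Draw $\beta_*\sim\mathcal N(0,\sigma_0^2I)$ and an input from $\mathcal P_0(0,\beta_*)$. By Lemma 5 and (6), the instance is legal with probability at least $0.9$. Fix the protocol's random bits so that $\|\hat\beta-\beta_*\|\le\kappa$ with probability at least $0.6$.

Let $\delta_j$ be the total variation distance between the message laws under $\mathcal P_j(\mu,\beta)$ and $\mathcal Q_j(\mu)$, averaged over $\beta\sim\mathcal N(\mu,\sigma_j^2I)$, with the supremum taken over $\mu$ and stage-$j$ machines. Then $\delta_J=0$ and
$$\delta_j\le m^{d(k_j)}\delta_{j+1}+\sqrt{ms/k_j}.$$
To see this, first replace each $\mathcal P_{j+1}$ by $\mathcal Q_{j+1}$, which costs the first term. What remains is $\mathcal Q_j(\mu)$ conditioned on the value of one uniformly chosen point. The points are independent, so their average mutual information with the message is at most $ms/k_j$. Pinsker's inequality gives the second term.

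Thus $\delta_0\le\sum_jn_j\sqrt{ms/k_j}\le0.1$. Under $\mathcal Q_0(0)$ the output is independent of $\beta_*$, yet lies within $\kappa$ of it with probability at least $1/2$. By (6), $\kappa\ge c\sigma_0\sqrt p=\Omega(2^{J/2})$. ∎

## VII. Conclusion

With short messages, no consolidation rule keeps a constant error bound under repetition. In high dimension the unavoidable loss is only $\Theta(\sqrt{\log\log N})$, and SRC attains it despite faulty machines.

These results are worst-case and asymptotic, and we have not optimized constants or run experiments. Unlike DRLR, SRC must know the accuracy bound $\epsilon$. Removing that requirement, and finding the exact rate for $p<Nh^4$, remain open.

## References

[1] X. Zhang, L. Zhao, A. P. Boedihardjo, C.-T. Lu. Online and distributed robust regressions under adversarial data corruption. arXiv:1710.00904, 2017.

[2] A. Nemirovski, D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

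[3] D. Hsu, S. Sabato. Loss minimization and parameter estimation with heavy tails. *JMLR*, 2016.

[4] S. Minsker. Geometric median and robust estimation in Banach spaces. *Bernoulli*, 2015.

[5] J. Feng, H. Xu, S. Mannor. Outlier robust online learning. arXiv:1701.00251, 2017.

[6] M. Cambus, D. Melnyk, T. Milentijević, S. Schmid. Practical validity conditions for Byzantine-tolerant federated learning. arXiv:2605.15887, 2026.

[7] P. Rousseeuw, G. Bassett. The remedian: a robust averaging method for large data sets. *JASA*, 1990.

[8] S. Narayanan. Deterministic O(1)-approximation algorithms to 1-center clustering with outliers. arXiv:1806.07356, 2018.

[9] T. Milentijević, S. Schmid. Fast multidimensional approximate agreement with optimal resilience using ball validity. arXiv:2609.07599, 2026.

[10] T. Sarlós. Improved approximation algorithms for large matrices via random projections. *FOCS*, 2006.

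[11] K. Clarkson, D. Woodruff. Numerical linear algebra in the streaming model. *STOC*, 2009.

[12] S. P. Karimireddy, L. He, M. Jaggi. Learning from history for Byzantine robust optimization. *ICML*, 2021.

[13] K. Baker, A. Pixley. Polynomial interpolation and the Chinese remainder theorem for algebraic systems. *Math. Z.*, 1975.

[14] Z. Bar-Yossef, T. S. Jayram, R. Kumar, D. Sivakumar. An information statistics approach to data stream and communication complexity. *JCSS*, 2004.

[15] C. Borell. The Brunn–Minkowski inequality in Gauss space. *Invent. Math.*, 1975.
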